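# Sharp Generalization Bounds for Continuous Entropic Barycenter Estimation with Arbitrary Potential Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropic optimal transport (EOT) barycenters can be learned from samples by maximizing a dual objective over congruent potentials. Kolesov et al. showed that the Kullback–Leibler (KL) error of the resulting plans exceeds the approximation error $A$ of the potential class by $O(N^{-1/(d+1)})$ for Lipschitz costs, and by $O(N^{-1/2})$ for feature-based quadratic costs and bounded classes. We improve this guarantee in three ways. (i) For every continuous cost and every class of potentials, the error is $O(A+1/N)$, with constants that do not involve the dimension, the class or the number of marginals. (ii) For Lipschitz costs, $d\ge3$ and $A\le1$, the worst-case excess over $A$ has exact order $AN^{-1/d}+\sqrt{A/N}+1/N$. (iii) For Lipschitz costs, small regularization $\epsilon$ and densities bounded above and below on a cube, the minimax rate is $\epsilon^{-d}/N$ once $N\ge\epsilon^{-d}$. The dual solver attains it.

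## 1 Introduction

An optimal transport barycenter [2] summarizes several distributions by a single one that respects their geometry. In applications one also needs the plans that carry new data points to this summary, and these plans must be learned from finite samples.

Kolesov et al. [1] reduce the entropic version of this task to a maximization over potentials whose weighted sum vanishes. Their duality theorem is exact at the population level. Its finite-sample counterpart [1, Proposition 4.4 and Theorem 4.5] rests on uniform convergence of the objective, and its rate deteriorates with the dimension for general Lipschitz costs. We show that the learned plans converge much faster than the objective does.

**Contributions.**

1. We prove a finite-sample form of the duality theorem: the *empirical* duality gap controls the *population* KL error of all congruent potentials at once, up to $O(1/N)$ (§4.1).
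2. We prove an oracle inequality with leading constant one for arbitrary classes, and show that each of its three remainder terms is necessary (§4.2).
3. For Lipschitz costs we give bounds polynomial in $1/\epsilon$ (§4.3), together with minimax lower bounds (§4.4).

**Notations.** The sets $\mathcal X_k\subset\mathbb R^{d_k}$, $k=1,\dots,K$, and $\mathcal Y\subset\mathbb R^D$ are compact, and $\mathcal Y$ has positive volume. We write $\mu h$ or $\mu(h)$ for $\int h\,d\mu$, and $u_\pm=\max(\pm u,0)$. The $\sigma_i$ are independent uniform signs. Constants $C_d\ge1$ depend only on $d$ and may change between occurrences.

## 2 Background

### 2.1 Entropic optimal transport

For a continuous cost $c$ and $\epsilon>0$, let
$$\mathrm{EOT}_{c,\epsilon}(P,Q)=\inf_{\pi\in\Pi(P,Q)}\Big\{\pi(c)-\epsilon\int \mathrm{Ent}(\pi(\cdot|x))\,dP(x)\Big\},$$
where $\Pi(P,Q)$ is the set of couplings and $\mathrm{Ent}$ is the differential entropy. A potential $f\in\mathcal C(\mathcal Y)$ defines
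$$Z_c(f,x)=\int_{\mathcal Y}e^{(f(y)-c(x,y))/\epsilon}dy,\qquad \mu_x^f(dy)=\frac{e^{(f(y)-c(x,y))/\epsilon}}{Z_c(f,x)}\,dy,$$
and the plan $\pi^f(dx,dy)=P(dx)\mu_x^f(dy)$.

### 2.2 Entropic barycenter

Fix distributions $P_k$ on $\mathcal X_k$, continuous costs $c_k$ on $\mathcal X_k\times\mathcal Y$, and weights $\lambda_k>0$ summing to one. The barycenter $Q^*$ minimizes $\sum_k\lambda_k\mathrm{EOT}_{c_k,\epsilon}(P_k,Q)$. Let $\mathcal L^*$ be the minimum and $\pi_k^*\in\Pi(P_k,Q^*)$ the optimal plans.

A tuple $f\in\mathcal C(\mathcal Y)^K$ is *congruent* if $\sum_k\lambda_kf_k=0$. Put
$$\mathcal L(f)=-\epsilon\sum_k\lambda_kP_k\log Z_{c_k}(f_k,\cdot).$$
By [1, Theorems 4.1 and 4.2], $\mathcal L^*$ is the supremum of $\mathcal L$ over congruent tuples, and each such tuple satisfies
$$\mathcal E(f):=\sum_k\lambda_k\mathrm{KL}(\pi_k^*\|\pi^{f_k})=\frac{\mathcal L^*-\mathcal L(f)}{\epsilon}.\tag{1}$$
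The supremum is attained (Lemma A.1), and we fix a maximizer $f^*$.

### 2.3 Learning setup

We observe $N_k$ i.i.d. points $x_k^i\sim P_k$, with empirical measure $\widehat P_k$. Replacing $P_k$ by $\widehat P_k$ in $\mathcal L$ gives $\widehat{\mathcal L}$.

Let $\mathcal F$ be **any** nonempty set of congruent tuples. It need not be convex, bounded or finitely parametrized. The solver returns a measurable $\hat f\in\mathcal F$ with $\widehat{\mathcal L}(\hat f)\ge\sup_{\mathcal F}\widehat{\mathcal L}-\epsilon\eta$, where $\eta\ge0$ is a fixed tolerance. We set
$$A=\inf_{\mathcal F}\mathcal E+\eta,\qquad v=\sum_k\frac{\lambda_k}{N_k},$$
$$\Delta=\frac1\epsilon\max_{k,x,x',y,y'}\big[c_k(x,y)-c_k(x',y)-c_k(x,y')+c_k(x',y')\big].$$
When the $N_k$ or the $d_k$ coincide, we call them $N$ and $d$.

## 3 Related works

**Barycenters.** The closest result is [1, Theorem 4.5]; see Table 1. The later solvers [4, 5] come with bounds in terms of population duality gaps. Chizat [3] estimates the barycenter itself at rate $N^{-1/2}$ in KL for smooth costs. Li and Chen [6] obtain parametric rates for a different barycenter, defined through multimarginal EOT.

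| Result | Target | Costs | Potentials | KL error at fixed $\epsilon$ |
|---|---|---|---|---|
| [1] | plans | Lipschitz in $x$ | any class | $A+O(N^{-1/(d+1)})$ |
| [1] | plans | feature-based quadratic | bounded class | $A+O(N^{-1/2})$ |
| [3] | $Q^*$ | smooth | plug-in | $O(N^{-1/2})$ |
| Thm. 4.1 | plans | continuous | any class | $O(A+1/N)$ |
| Cor. 4.3(a) | plans | Lipschitz in $x$ | any class | $A+O(AN^{-1/d}+\sqrt{A/N}+1/N)$ |
| Cor. 4.3(b) | plans | feature-based quadratic, or Hölder in $y$ | any class | $A+O(\sqrt{A/N}+1/N)$ |

*Table 1: Statistical guarantees for entropic barycenters, $d\ge3$.*

**Two-marginal plug-in estimators.** Rigollet and Stromme [7] prove dimension-free $1/N$ rates with constants exponential in $1/\epsilon$. Polynomial constants for regular marginals appear in [8, 9]; for example, [9] bounds the bias of the cost by $\epsilon^{-(4d+2)}/N$. Leung, Okada and Wong [10] treat the costs $\|x-y\|^p$ at small $\epsilon$. They show that the minimax squared Hellinger risk for the coupling density is $1\wedge(N\epsilon^{d/(p\wedge2)})^{-1/2}$ up to logarithms. The upper bounds in these works concern exact solutions of an unrestricted empirical problem.

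**Two-marginal solvers over function classes.** The bounds of [11, 12] depend on the complexity of the class. Puchkin et al. [13, 14] obtain nearly fast rates for Schrödinger potentials. The remainder in [13] has the form $\sqrt{A\Upsilon}+\Upsilon$, where $\Upsilon$ grows with the number of parameters. Our bounds depend on the class only through $A$.

## 4 Generalization bounds

All proofs are in Appendix A.

### 4.1 A finite-sample duality bound

Let $\widehat{\mathcal E}(f)=(\widehat{\mathcal L}(f^*)-\widehat{\mathcal L}(f))/\epsilon$. This is at most the empirical duality gap $(\sup\widehat{\mathcal L}-\widehat{\mathcal L}(f))/\epsilon$, where the supremum runs over all congruent tuples.

**Theorem 4.1** (The empirical gap controls the plans; proof in §A.2). *There is a random variable $W\ge0$ with $\mathbb EW\le16e^{4\Delta}v$ such that, simultaneously for all congruent $f$,*
$$\mathcal E(f)\le2e^{\Delta}\,\widehat{\mathcal E}(f)+W.$$
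*In particular, for every class $\mathcal F$,*
$$\mathbb E\,\mathcal E(\hat f)\le2e^\Delta A+16e^{4\Delta}v.$$

By [1, Theorem 4.6], multilayer perceptrons make $\inf_{\mathcal F}\mathcal E$ arbitrarily small. Hence sufficiently large networks, trained to tolerance $O(1/N)$, recover the plans at rate $1/N$ for every continuous cost. The guarantee survives any further enlargement of the networks and needs no constraint on their weights.

**Relation to prior works.** The rate matches that of [7], but the statement covers every congruent tuple, including those of arbitrarily large norm. In place of strong concavity we use a Doeblin splitting of the optimal conditional plans and the rounding step of [15].

### 4.2 The exact order of the estimation error

We next reduce the factor in front of $A$ to one. Fix points $x_k^0\in\mathcal X_k$ and $y^0\in\mathcal Y$, and define
$$\bar c_k(x,y)=\frac{c_k(x,y)-c_k(x_k^0,y)-c_k(x,y^0)+c_k(x_k^0,y^0)}{\epsilon},$$
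$$r_k=\frac1{\sqrt{N_k}}+\mathbb E\sup_{y\in\mathcal Y}\frac1{N_k}\sum_{i=1}^{N_k}\sigma_i\bar c_k(x_k^i,y),\qquad r=\max_kr_k.$$
These quantities measure the complexity of the costs and do not involve $\mathcal F$. The following is our main result.

**Theorem 4.2** (Oracle inequality; proof in §A.3). *For all continuous costs and every class $\mathcal F$,*
$$\mathbb E\,\mathcal E(\hat f)\le A+64e^{6\Delta}\min\Big\{Ar+\sqrt{Av}+v,\ \sum_k\lambda_kr_k\Big\}.$$

**Corollary 4.3** (Rates; proof in §A.3). *Let $N_k=N$ and $\bar A=\min(A,1)$. The constants below depend only on $\epsilon$, the costs and their domains.*

*(a) If the costs are Lipschitz in $x\in\mathbb R^d$ uniformly in $y$, and $d\ge3$, then*
$$\mathbb E\,\mathcal E(\hat f)\le A+O\Big(\bar AN^{-1/d}+\sqrt{\bar A/N}+1/N\Big).$$
*For $d=1$ and $d=2$, replace $N^{-1/d}$ by $N^{-1/2}$ and $N^{-1/2}\log(eN)$, respectively.*

*(b) Suppose that $c_k(x,y)=\frac12\|u_k(x)-w(y)\|^2$ with continuous finite-dimensional features, or that the costs are Hölder in $y$ uniformly in $x$. Then*
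$$\mathbb E\,\mathcal E(\hat f)\le A+O\Big(\sqrt{\bar A/N}+1/N\Big).$$

In (a), the dimension-dependent rate is multiplied by the approximation error. Part (b) needs no bound on the potentials and improves on $N^{-1/2}$ whenever $A\to0$. The next theorem shows that (a) is optimal for this solver.

**Theorem 4.4** (All three terms are necessary; proof in §A.4). *Let $d\ge3$, $\epsilon=1$, $K=2$ and $\lambda_k=\frac12$, and let $P_1=P_2$ be uniform on $[0,1]^d$. There are a compact set $\mathcal Y\subset\mathbb R$ and continuous costs, $1$-Lipschitz in $x$, with the following property. For every $N\ge1$ and $A\in[0,1]$, there is a finite class $\mathcal F$ with $\min_{\mathcal F}\mathcal E\le A$ over which every exact empirical maximizer satisfies*
$$\mathbb E\,\mathcal E(\hat f)-\min_{\mathcal F}\mathcal E\ge C_d^{-1}\Big(AN^{-1/d}+\sqrt{A/N}+1/N\Big).$$

**Relation to prior works.** The proof of Theorem 4.2 views the excess loss as the logarithm of a mixture, to which contraction applies as in [17]. It then localizes with an offset, in the spirit of [16]. The offset is a squared Hellinger distance, which stays bounded however large the potentials are.

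### 4.3 Small regularization

The constants above are exponential in $1/\epsilon$. For Lipschitz costs we also have polynomial bounds.

**Theorem 4.5** (Polynomial constants; proof in §A.5). *Let $d\ge3$ and $\mathcal X_k\subset[0,1]^d$, and let the costs be $1$-Lipschitz in $x$. Let $\epsilon,\theta\in(0,1]$, and let $\mathcal F$ be any class.*

*(a) For arbitrary marginals,*
$$\mathbb E\,\mathcal E(\hat f)\le(1+\theta)A+C_d\,\theta^{1-d/2}\sum_k\frac{\lambda_k}{\sqrt{N_k\epsilon^d}}.$$

*(b) If $\mathcal X_k=[0,1]^d$ and each $P_k$ has a density with values in $[1/B,B]$, then*
$$\mathbb E\,\mathcal E(\hat f)\le(1+\theta)A+C_dB^2\theta^{1-d}\sum_k\frac{\lambda_k}{N_k\epsilon^d}.$$

Neither bound involves the dimension of $\mathcal Y$ or any regularity of $Q^*$.

### 4.4 Minimax lower bounds

Take $K=2$, $\lambda_k=\frac12$, $\mathcal X_k=[0,1]^d$, and two independent samples of size $N$. Define
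$$\mathfrak R=\sup_{\mathcal Y,c_1,c_2}\ \inf_{\hat\pi}\ \sup_{P_1,P_2}\ \mathbb E\sum_k\lambda_k\int\mathrm{KL}\big(\pi_k^*(\cdot|x)\,\|\,\hat\pi_k(\cdot|x)\big)\,dP_k(x).$$
The costs are continuous and $1$-Lipschitz in $x$, and the marginals are absolutely continuous. The infimum is over all estimators of the conditional plans, whether or not they come from potentials. Define $\mathfrak R_{\rm reg}$ in the same way, with the densities restricted to take values in $[\frac12,2]$.

**Theorem 4.6** (Lower bounds; proof in §A.6). *There is $\epsilon_d\in(0,1]$ such that, for $\epsilon\le\epsilon_d$ and $N\ge1$:*

*(a) $\mathfrak R\ge C_d^{-1}\min\{e^{-\Lambda},\ e^{\Lambda}(\Lambda\epsilon)^{-d}/N\}$ for every $\Lambda\in[1,\epsilon_d/\epsilon]$;*

*(b) $\mathfrak R_{\rm reg}\ge C_d^{-1}\min\{1,\ \epsilon^{-d}/N\}$.*

**Summary.** Let $d\ge3$ and $n=N\epsilon^d$. Apply the upper bounds to the class of all congruent tuples, with $\eta\to0$.

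- For regular marginals and $n\ge1$, we get $\mathfrak R_{\rm reg}\asymp1/n$, with no logarithmic loss.
- For arbitrary marginals and $2\le\log n\le2\epsilon_d/((d+1)\epsilon)$, the choice $\Lambda=\frac12\log(n\log^dn)$ gives $n^{-1/2}(\log n)^{-d/2}\lesssim\mathfrak R\lesssim n^{-1/2}$.
- For $N\ge e^{2\epsilon_d/\epsilon}$, the choice $\Lambda=\epsilon_d/\epsilon$ gives $e^{\epsilon_d/\epsilon}/N\lesssim\mathfrak R\le16e^{8\sqrt d/\epsilon}/N$. So an exponential constant in the $1/N$ term of Theorem 4.1 is unavoidable.

**Relation to prior works.** The second regime is the barycenter analogue, in KL, of the Hellinger rate in [10]. As there, the lower bound perturbs the masses of separated pairs of clusters. Our instances have closed-form solutions, which lets one construction cover all three regimes. The dyadic decomposition behind Theorem 4.5 is standard; see [21].

## 5 Limitations

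The optimization error enters through $\eta$, and we do not analyze whether gradient ascent with MCMC reaches a given tolerance. The multiples of $\Delta$ in the exponents are not optimized. The lower bounds are worst-case over Lipschitz costs, so smoother costs may allow smaller powers of $1/\epsilon$. A logarithmic gap remains in the second regime of §4.4.

## References

[1] A. Kolesov, P. Mokrov, I. Udovichenko, M. Gazdieva, G. Pammer, A. Kratsios, E. Burnaev, A. Korotin. Energy-guided continuous entropic barycenter estimation for general costs. NeurIPS 2024; arXiv:2310.01105.

[2] M. Agueh, G. Carlier. Barycenters in the Wasserstein space. SIAM J. Math. Anal., 2011.

[3] L. Chizat. Doubly regularized entropic Wasserstein barycenters. arXiv:2303.11844.

[4] A. Kolesov et al. Estimating barycenters of distributions with neural optimal transport. arXiv:2402.03828.

[5] M. Gazdieva et al. Robust barycenter estimation using semi-unbalanced neural optimal transport. arXiv:2410.03974.

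[6] P. Li, X. Chen. Sample complexity and weak limits of nonsmooth multimarginal Schrödinger system with application to optimal transport barycenter. arXiv:2502.02726.

[7] P. Rigollet, A. Stromme. On the sample complexity of entropic optimal transport. Ann. Statist., 2025.

[8] A. Stromme. Minimum intrinsic dimension scaling for entropic optimal transport. Preprint, 2023.

[9] A. González-Sanz, M. Nutz, A. Stromme. Finite-sample bounds for regularized optimal transport. arXiv:2606.25947.

[10] P. K. Leung, R. Okada, S. L.-H. Wong. Minimax estimation in entropic optimal transport. arXiv:2612.36049.

[11] P. Mokrov et al. Energy-guided entropic neural optimal transport. arXiv:2304.06094.

[12] T. Wang, Z. Goldfeld. Neural estimation of entropic optimal transport. arXiv:2405.06734.

[13] N. Puchkin, D. Suchkov, A. Naumov, D. Belomestny. On accuracy of density estimation in generative models based on stochastic optimal control. arXiv:2506.03043.

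[14] N. Puchkin, D. Suchkov, A. Naumov, D. Belomestny. Tight bounds for Schrödinger potential estimation in unpaired data translation. arXiv:2508.07392.

[15] J. Altschuler, J. Weed, P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. NeurIPS 2017.

[16] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. COLT 2015.

[17] A. Rakhlin, D. Panchenko, S. Mukherjee. Risk bounds for mixture density estimation. ESAIM Probab. Stat., 2005.

[18] R. Meir, T. Zhang. Generalization error bounds for Bayesian mixture algorithms. JMLR, 2003.

[19] J.-D. Benamou, G. Carlier, M. Cuturi, L. Nenna, G. Peyré. Iterative Bregman projections for regularized transportation problems. SIAM J. Sci. Comput., 2015.

[20] U. von Luxburg, O. Bousquet. Distance-based classification with Lipschitz functions. JMLR, 2004.

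[21] J. Weed, F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. Bernoulli, 2019.

[22] A. Tsybakov. Introduction to Nonparametric Estimation. Springer, 2009.

## A Proofs

We divide costs and potentials by $\epsilon$. This leaves the plans, $\mathcal E$ and $\widehat{\mathcal E}$ unchanged and sets the regularization to one. A $1$-Lipschitz cost becomes $1/\epsilon$-Lipschitz. All suprema below are measurable because $\mathcal C(\mathcal Y)$ is separable.

### A.1 Auxiliary statements

The first lemma is standard. Its proof uses one step of the iteration in [19].

**Lemma A.1.** *The maximum of $\mathcal L$ over congruent tuples is attained. A congruent $f$ is a maximizer if and only if the second marginals of the plans $\pi^{f_k}$ coincide. In that case $\pi^{f_k}=\pi_k^*$.*

*Proof.* Given a congruent $f$, set
$$u_k(y)=\log\int\frac{e^{-c_k(x,y)}}{Z_{c_k}(f_k,x)}\,dP_k(x),\qquad f_k'=\sum_l\lambda_lu_l-u_k.$$
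The tuple $f'$ is congruent, and each $e^{f_k+u_k}$ is a probability density. By Jensen's and Hölder's inequalities,
$$\mathcal L(f')-\mathcal L(f)\ge-\sum_k\lambda_k\log\int e^{f_k'+u_k}dy=-\log\int e^{\sum_l\lambda_l(f_l+u_l)}dy\ge0.$$
The $f_k'$ have a modulus of continuity determined by the costs. Subtracting $f_k'(y^0)$ from each preserves congruence and $\mathcal L$. The Arzelà–Ascoli theorem therefore gives a maximizer.

At a maximizer, perturb $f_k$ by $t\varphi/\lambda_k$ and $f_l$ by $-t\varphi/\lambda_l$, with $\varphi\in\mathcal C(\mathcal Y)$. Differentiating at $t=0$ shows that the second marginals agree. Conversely, if they all equal $Q$, Jensen's inequality gives $\mathcal L(f)-\mathcal L(f+h)\ge\sum_k\lambda_kQ(h_k)=0$ for every congruent $h$. The last claim follows from (1). ∎

We drop the index $k$ when treating a single marginal. Write $\pi_x=\mu_x^{f^*}$ and, for $h\in\mathcal C(\mathcal Y)$,
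$$\ell_h(x)=\log\pi_x(e^h),\qquad J_h(\mu)=\log\mu(e^h)-\mu(h),$$
$$\kappa_h(x)=J_h(\pi_x)=\mathrm{KL}(\pi_x\|\mu_x^{f^*+h}).$$
For a congruent $f$ and $h_k=f_k-f_k^*$,
$$\mathcal E(f)=\sum_k\lambda_kP_k\kappa_{h_k}=\sum_k\lambda_kP_k\ell_{h_k},\qquad\widehat{\mathcal E}(f)=\sum_k\lambda_k\widehat P_k\ell_{h_k}.\tag{2}$$
Since $\widehat{\mathcal E}(\hat f)\le\widehat{\mathcal E}(f)+\eta$ for each fixed $f\in\mathcal F$, we have $\mathbb E\widehat{\mathcal E}(\hat f)\le A$. Thus, for $0\le\theta<1$,
$$(1-\theta)\,\mathbb E\,\mathcal E(\hat f)\le A+\sum_k\lambda_k\Omega_k(\theta),\tag{3}$$
where
$$\Omega_k(\theta):=\mathbb E\sup_{h\in\mathcal C(\mathcal Y)}\big[(P_k-\widehat P_k)\ell_h-\theta P_k\kappa_h\big].$$

Let $S\subset\mathcal X$ have $P(S)>0$. Let $\delta$ bound the oscillation of $c(x,\cdot)-c(x',\cdot)$ for all $x,x'\in S$. Define
$$P_S=P(\cdot\,|S),\qquad Q_S=\int\pi_x\,dP_S(x),\qquad p(x,\cdot)=\frac{d\pi_x}{dQ_S},$$
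$$g=\frac{e^h}{Q_S(e^h)},\qquad m_h(x)=\pi_x(g),\qquad H_S^2(h)=Q_S\big((\sqrt g-1)^2\big)\le2.$$
Then $\ell_h=\log Q_S(e^h)+\log m_h$. For $S=\mathcal X$ we have $Q_S=Q^*$ and may take $\delta=\Delta$.

**Lemma A.2.** *For $x\in S$, both $p(x,\cdot)$ and $m_h(x)$ take values in $[e^{-\delta},e^\delta]$. Moreover,*
$$e^{-\delta}H_S^2(h)\le P_S\kappa_h\le J_h(Q_S).$$

*Proof.* For $x,x'\in S$, the function $\log(d\pi_x/d\pi_{x'})$ has oscillation at most $\delta$. It takes both a nonnegative and a nonpositive value, so it is bounded by $\delta$ in absolute value. Averaging over $x'$ bounds $p$. The bound on $m_h$ follows because $gQ_S$ is a probability measure.

The functional $J_h$ is nonnegative and concave on probability measures. Jensen's inequality gives the upper bound on $P_S\kappa_h$. Writing $\pi_x=e^{-\delta}Q_S+(1-e^{-\delta})\mu'$ with a probability measure $\mu'$ gives $\kappa_h(x)\ge e^{-\delta}J_h(Q_S)$. Finally,
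$$J_h(Q_S)=-Q_S(\log g)\ge2Q_S(1-\sqrt g)=H_S^2(h).\qquad∎$$

We use the contraction inequality of [18, Lemma 5]. If $|a_i(s)-a_i(s')|\le|b_i(s)-b_i(s')|$ for all $i,s,s'$, then for any function $\Psi$,
$$\mathbb E_\sigma\sup_s\Big[\Psi(s)+\sum_i\sigma_ia_i(s)\Big]\le\mathbb E_\sigma\sup_s\Big[\Psi(s)+\sum_i\sigma_ib_i(s)\Big].\tag{4}$$

**Lemma A.3.** *Let $\widehat P_S$ be the empirical measure of $n$ i.i.d. points $x^i\sim P_S$. Set*
$$\xi(y)=\frac1n\sum_i\sigma_i\big(p(x^i,y)-1\big),\qquad\Xi=\sup_y\xi(y)\le e^\delta-1.$$
*Then $\mathbb E\sup_h(P_S-\widehat P_S)\ell_h\le2e^\delta\,\mathbb E\Xi$. Moreover, for every positive $t\ge8e^\delta\,\mathbb E\Xi$,*
$$\mathbb E\sup_h\big[(P_S-\widehat P_S)\ell_h-tH_S^2(h)\big]\le\frac{16e^{2\delta}(e^\delta-1)^2}{tn}.$$

*Proof.* We may replace $\ell_h$ by $\log m_h$. The offset does not depend on the sample, and the logarithm is $e^\delta$-Lipschitz on $[e^{-\delta},\infty)$. For any $t\ge0$, symmetrization and (4) bound the expected supremum by
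$$\mathbb E\sup_h\Big[\frac{2e^\delta}n\sum_i\sigma_i\big(m_h(x^i)-1\big)-tH_S^2\Big]=\mathbb E\sup_h\big[2e^\delta Q_S(\xi g)-tH_S^2\big].$$
Taking $t=0$ proves the first claim.

Let $\|\cdot\|$ be the norm of $L^2(Q_S)$. Since $Q_S\xi=0$ and $g-1=(\sqrt g-1)^2+2(\sqrt g-1)$,
$$Q_S(\xi g)\le\Xi H_S^2+2\|\xi\|H_S.$$
Assign half of the offset to each term and use $H_S^2\le2$. The supremum is then at most
$$2\big(2e^\delta\Xi-t/2\big)_++8e^{2\delta}\|\xi\|^2/t.$$

Put $w=e^\delta-1$. Then $\mathbb E\|\xi\|^2\le w^2/n$. Changing one pair $(x^i,\sigma_i)$ changes $\Xi$ by at most $2w/n$, so the Efron–Stein inequality gives $\operatorname{Var}\Xi\le w^2/n$. The condition on $t$ and the inequality $(u-a)_+\le u^2/(4a)$ yield
$$\mathbb E(2e^\delta\Xi-t/2)_+\le\mathbb E\big(2e^\delta(\Xi-\mathbb E\Xi)-t/4\big)_+\le\frac{4e^{2\delta}w^2}{tn}.$$
Adding the two contributions proves the lemma. ∎

### A.2 Proof of Theorem 4.1

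Fix $k$, take $S=\mathcal X$, and write $Q=Q^*$ and $\alpha=e^{-\Delta}/2$.

**Splitting.** Let $p'=(p-\alpha)/(1-\alpha)$ and $\pi_x'=p'(x,\cdot)Q$. Then $p'\in[\alpha,1/\alpha]$, each $\pi_x'$ is a probability measure, and $Pp'(\cdot,y)=1$. Since $m_h=\alpha+(1-\alpha)\pi_x'(g)$, concavity gives
$$\log m_h(x)\ge(1-\alpha)\log\pi_x'(g).\tag{5}$$
The function $\zeta(y)=\widehat Pp'(\cdot,y)-1$ does not depend on $h$. It satisfies $Q\zeta=0$ and $\mathbb E\,Q(\zeta^2)\le1/(\alpha N_k)$.

**Rounding.** We construct probability measures $\gamma_x$ such that
$$\int\gamma_x\,d\widehat P(x)=Q,\qquad\int\mathrm{KL}(\gamma_x\|\pi_x')\,d\widehat P(x)\le\alpha^{-2}Q(\zeta^2).\tag{6}$$
Let $\tau=Q\zeta_+=Q\zeta_-$. If $\tau=0$, take $\gamma_x=\pi_x'$. Otherwise set
$$s(x)=\frac1\tau\,\pi_x'\Big(\frac{\zeta_+}{1+\zeta_+}\Big),\qquad\frac{d\gamma_x}{dQ}=\frac{p'(x,\cdot)}{1+\zeta_+}+s(x)\zeta_-.$$
Each $\gamma_x$ has mass one. Also $0\le s\le1/\alpha$ and $\widehat Ps=1$. Hence the $\widehat P$-average of the density is $(1+\zeta)/(1+\zeta_+)+\zeta_-=1$. Because $\zeta_+\zeta_-=0$,
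$$\int\chi^2(\gamma_x\|\pi_x')\,d\widehat P\le Q\Big(\frac{\zeta_+^2}{1+\zeta_+}\Big)+\frac{\widehat P(s^2)}\alpha\,Q(\zeta_-^2)\le\alpha^{-2}Q(\zeta^2).$$
This proves (6), since $\mathrm{KL}\le\chi^2$.

**Conclusion.** The Gibbs variational inequality gives $\log\pi_x'(g)\ge\gamma_x(\log g)-\mathrm{KL}(\gamma_x\|\pi_x')$. Integrate against $\widehat P$ and use (5), (6) and $Q(\log g)=-J_h(Q)$. For every $h$ we obtain
$$J_h(Q)+\widehat P\log m_h\ge\alpha J_h(Q)-\alpha^{-2}Q(\zeta^2).$$
By congruence, $\sum_k\lambda_kQ(h_k)=0$. Therefore (2) and Lemma A.2 give
$$\widehat{\mathcal E}(f)=\sum_k\lambda_k\big[J_{h_k}(Q)+\widehat P_k\log m_{h_k}\big]\ge\alpha\,\mathcal E(f)-\alpha^{-2}\sum_k\lambda_kQ(\zeta_k^2).$$
Take $W=\alpha^{-3}\sum_k\lambda_kQ(\zeta_k^2)$. Its mean is at most $\alpha^{-4}v=16e^{4\Delta}v$. The second claim follows from $\mathbb E\widehat{\mathcal E}(\hat f)\le A$. ∎

### A.3 Proofs of Theorem 4.2 and Corollary 4.3

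*Proof of Theorem 4.2.* Fix $k$ and take $S=\mathcal X$. The Gibbs form of $\pi_x$ gives
$$p(x,y)=a(x)b(y)e^{-\bar c(x,y)},\qquad a(x)=\frac{p(x,y^0)}{p(x^0,y^0)},\qquad b(y)=p(x^0,y).$$
Here $|\bar c|\le\Delta$, and $a,b\le e^\Delta$ by the proof of Lemma A.2. Write
$$\xi(y)=\frac{b(y)}{N_k}\sum_i\sigma_ia(x^i)\big(e^{-\bar c(x^i,y)}-1\big)+\frac{b(y)}{N_k}\sum_i\sigma_ia(x^i)-\frac1{N_k}\sum_i\sigma_i.$$
The first sum vanishes at $y^0$, so its supremum is nonnegative and we may bound $b$ by $e^\Delta$. The map $u\mapsto a(x^i)e^{-u}$ is $e^{2\Delta}$-Lipschitz on $[-\Delta,\Delta]$. By (4) and Cauchy–Schwarz,
$$\mathbb E\Xi\le e^{3\Delta}\big(r_k-N_k^{-1/2}\big)+(e^{2\Delta}+1)N_k^{-1/2}\le2e^{3\Delta}r_k.$$
Lemma A.3 gives $\Omega_k(0)\le4e^{4\Delta}r_k$. With (3), this proves the second bound in the minimum.

For the first bound, put $\Gamma=16e^{5\Delta}$. If $\Gamma r>\frac12$, then $2e^\Delta A\le64e^{6\Delta}Ar$, and Theorem 4.1 gives the claim.

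Otherwise let $\theta\in[\Gamma r,\frac12]$. Lemmas A.2 and A.3, with $t=\theta e^{-\Delta}$, give $\Omega_k(\theta)\le\Gamma/(\theta N_k)$. By (3),
$$\mathbb E\,\mathcal E(\hat f)-A\le2\theta A+2\Gamma v/\theta.$$
Choose the point $\theta\in[\Gamma r,\frac12]$ nearest to $\sqrt{\Gamma v/A}$, with $\theta=\frac12$ if $A=0$. The right side is then at most $2\Gamma Ar+4\sqrt{\Gamma Av}+4\Gamma v$. ∎

*Proof of Corollary 4.3.* In (a), the functions $\bar c_k(\cdot,y)$ are uniformly bounded and uniformly Lipschitz. Their sup-norm metric entropy at scale $s$ is $O(s^{-d})$, and Dudley's bound gives the stated orders for $r_k$; see [20].

For feature-based quadratic costs, in the original scaling,
$$\epsilon\,\bar c_k(x,y)=-\langle u_k(x)-u_k(x_k^0),\,w(y)-w(y^0)\rangle.$$
Thus $r_k=O(N^{-1/2})$ by Cauchy–Schwarz. For costs Hölder in $y$, the metric entropy is $O(\log(1/s))$, and Dudley's bound gives the same order.

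Now use the first bound of Theorem 4.2 if $A\le1$ and the second if $A>1$. ∎

### A.4 Proof of Theorem 4.4

**The instance.** Let $P$ be uniform on $[0,1]^d$. Let $\Phi$ be the set of $\frac12$-Lipschitz functions $\varphi$ with $|\varphi|\le\frac12$ and $P\varphi=0$. It is compact and convex in $\mathcal C([0,1]^d)$. By the Hahn–Mazurkiewicz theorem, every compact, connected, locally connected metric space is a continuous image of an interval. So there is a continuous surjection $y\mapsto\varphi_y$ from $[1,2]$ onto $\Phi$.

Set $\mathcal Y=[-2,-1]\cup[1,2]$ and $\varphi_{-y}=-\varphi_y$. Let $\rho$ be uniform on $\mathcal Y$, and take
$$c_1(x,y)=-\log(1+\varphi_y(x)),\qquad c_2=0.$$
Both costs are $1$-Lipschitz in $x$. At $f=0$ both second marginals equal $\rho$, so $f^*=0$ is optimal by Lemma A.1. For $f=(h,-h)$, formula (2) reads $2\mathcal E=Pw_h$ and $2\widehat{\mathcal E}=\widehat P_1w_h$, where
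$$w_h(x)=\log\int e^{h(y)}(1+\varphi_y(x))\,d\rho(y)+\log\rho(e^{-h}).$$
If $h$ is even, $w_h$ is the constant $\log[\rho(e^h)\rho(e^{-h})]$. Scaling a nonconstant even function gives, for each $b\ge0$, a potential $h^b$ with $w_{h^b}\equiv b$.

We construct two classes. The one with the larger excess error proves the theorem.

**The term $AN^{-1/d}$.** Assume $A>0$. Put $a=A/(1+A)$, $s=N^{-1/d}/8$ and $\Phi_s=\{\varphi\in\Phi:|\varphi|\le s\}$.

Take $e^h=1+Au$, where $u$ is a continuous probability density with respect to $\rho$ whose support shrinks to a point $y$. Then $w_h\to\log(1+A)+\log(1+a\varphi_y)$ uniformly. By compactness, there is a finite set $\mathcal H$ of potentials such that
$$\{w_h:h\in\mathcal H\}\quad\text{and}\quad\{\log(1+A)+\log(1+a\varphi):\varphi\in\Phi_s\}$$
are within Hausdorff distance $as/16$ in the sup norm. For $\varphi\in\Phi_s$ we have $P\log(1+a\varphi)\ge-a^2s^2\ge-as/16$. Hence
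$$Pw_h\ge\log(1+A)-as/8\qquad(h\in\mathcal H).$$

Given any sample, let $\psi(x)=\min\{s,\frac12\min_i\|x-x_1^i\|\}$. It equals $s$ outside a set of volume at most $N(4s)^d\le\frac12$. So $\psi-P\psi$ belongs to $\Phi_s$ and is at most $-s/2$ at every sample point. Some $h\in\mathcal H$ therefore has
$$\widehat P_1w_h\le\log(1+A)-7as/16.$$

Add to $\mathcal H$ the potential $h^b$ with $b=\log(1+A)-as/4\in[0,A]$. The resulting class has $\min\mathcal E=b/2\le A$, but $h^b$ is never an empirical maximizer. The excess error is always at least $as/16\ge AN^{-1/d}/256$.

**The terms $\sqrt{A/N}+1/N$.** Fix a continuous odd function $\chi$ with $|\chi|\le\frac12$ such that $\psi_0=\int\varphi_y\chi(y)\,d\rho(y)$ is not zero. A function concentrated near $\pm y$, where $\varphi_y\ne0$, will do. For $\tau\in(0,1]$ let $e^h=1+\tau\chi$. Then
$$w_h=\log(1+\tau\psi_0)+\log\rho\Big(\frac1{1-\tau^2\chi^2}\Big).$$
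Since $P\psi_0=0$, we have $Pw_h\le\tau^2$. On the other hand, $Pw_h=2\mathcal E\ge\mathrm{KL}(\rho\|\nu)$, where $\nu\propto e^{-h}\rho$. Oddness gives $\rho\chi=0$ and $|\nu\chi|\ge\frac34\tau\rho(\chi^2)$. By Pinsker's inequality, $Pw_h\ge\beta_1\tau^2$ for a constant $\beta_1\in(0,1]$.

The function $(w_h-Pw_h)/\tau$ is bounded, and its variance under $P$ is bounded below, both uniformly in $\tau$. So the centered variable $G=\sqrt N(P-\widehat P_1)w_h/\tau$ has $\mathbb EG^2$ bounded below and $\mathbb EG^4$ bounded above, uniformly in $N$ and $\tau$. Hölder's inequality bounds $\mathbb EG_+=\mathbb E|G|/2$ from below. The Paley–Zygmund inequality then gives a constant $\beta_2\in(0,1]$ with $\Pr(G>\beta_2)\ge\beta_2$.

Choose
$$\tau=\max\{\sqrt A,\ \beta_2/\sqrt N\},\qquad\gamma=\min\{Pw_h,\ \beta_2\tau/\sqrt N\},\qquad b=Pw_h-\gamma,$$
and take the class given by $\{h,h^b\}$. If $\tau=\sqrt A$, then $b\le A$; otherwise $b=0$. On the event $G>\beta_2$ we have $\widehat P_1w_h<b$, so the solver selects $h$. The expected excess error is at least
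$$\frac{\beta_2\gamma}2\ge\frac{\beta_1\beta_2^2\,\tau}{2\sqrt N}\ge C_d^{-1}\Big(\sqrt{A/N}+1/N\Big).\qquad∎$$

### A.5 Proof of Theorem 4.5

Fix $k$, and write $N=N_k$ and $M=(\theta\epsilon)^{-d}$. We show that $\Omega_k(\theta/2)$ is at most $C_d\theta\sqrt{M/N}$ in case (a) and at most $C_dB^2\theta M/N$ in case (b). The theorem then follows from (3), since $(1-\theta/2)^{-1}\le1+\theta$.

Let $\mathcal D_j$ be the partition of $\mathcal X$ by dyadic cubes of side $2^{-j}$, with null cells discarded. Let $I$ be the least integer such that $\delta:=2\sqrt d\,2^{-I}/\epsilon\le\theta/200$. Then $2^I\le C_d/(\theta\epsilon)$, and Lemmas A.2 and A.3 apply with this $\delta$ to each $S\in\mathcal D_I$.

Let $\ell_{h,j}$ be the conditional expectation of $\ell_h$ given $\mathcal D_j$ under $P$. Decompose
$$(P-\widehat P)\ell_h=\underbrace{\sum_{S\in\mathcal D_I}\widehat P(S)\,(P_S-\widehat P_S)\ell_h}_{T_1(h)}+\underbrace{\sum_{j=1}^I(P-\widehat P)(\ell_{h,j}-\ell_{h,j-1})}_{T_2(h)}.$$

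**Within cells.** Put $t=\theta/16$, so that $t\ge8e^\delta(e^\delta-1)$. Conditionally on which cell each sample point falls in, the $n_S$ points in $S$ are i.i.d. from $P_S$. Lemma A.3 gives the bound $t/(4n_S)$ for each occupied cell. Therefore
$$\mathbb E\sup_h\Big[T_1(h)-t\sum_S\widehat P(S)H_S^2(h)\Big]\le\frac{t\,2^{Id}}{4N}.$$
By Lemma A.2 and $H_S^2\le2$,
$$\sum_S\widehat P(S)H_S^2(h)\le2e^\delta P\kappa_h+2\sum_S\big(\widehat P(S)-2P(S)\big)_+.$$
Each positive part has mean at most $\operatorname{Var}\widehat P(S)/(4P(S))\le1/(4N)$. Also $2te^\delta\le\theta/4$, and Lemma A.2 gives $T_1\le2\delta\le\theta$ deterministically. Thus
$$\mathbb E\sup_h\big[T_1(h)-\tfrac\theta4P\kappa_h\big]\le C_d\,\theta\min\{1,M/N\}.\tag{7}$$

**Between cells.** Define
$$\chi_j^2=\sum_{S\in\mathcal D_j}\frac{(\widehat P(S)-P(S))^2}{P(S)},\qquad U=\sum_{j=1}^I2^{-j}\chi_j.$$
We have $\mathbb E\chi_j^2\le2^{jd}/N$. As $d\ge3$, Minkowski's inequality gives
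$$\mathbb EU^2\le C_d\,2^{I(d-2)}/N\le C_d(\theta\epsilon)^2M/N.$$
By Cauchy–Schwarz and the $L^2$ contraction property of conditional expectation,
$$T_2(h)\le\sum_{j=1}^I\chi_j\,\|\ell_h-\ell_{h,j-1}\|_{L^2(P)}.\tag{8}$$
For $x,x'\in\mathcal X$ put $u=c(x,\cdot)-c(x',\cdot)$, so that $|u|\le\|x-x'\|/\epsilon$. Then
$$\ell_h(x')-\ell_h(x)=\log\mu_x^{f^*+h}(e^u)-\log\pi_x(e^u).\tag{9}$$

*Case (a).* By (9), $\ell_h$ is $2/\epsilon$-Lipschitz. So (8) gives $T_2(h)\le4\sqrt d\,U/\epsilon$, whose mean is at most $C_d\theta\sqrt{M/N}$. Adding (7) proves the claim.

*Case (b).* The right side of (9) equals $(\mu_x^{f^*+h}-\pi_x)(u)+O(\|u\|_\infty^2)$. By Pinsker's inequality,
$$\|\nabla\ell_h(x)\|^2\le2\kappa_h(x)/\epsilon^2$$
at every point of differentiability. Apply the Poincaré inequality on each cube of $\mathcal D_{j-1}$ and use the two density bounds. This gives
$$\|\ell_h-\ell_{h,j-1}\|_{L^2(P)}^2\le B^24^{1-j}P\|\nabla\ell_h\|^2\le8B^24^{-j}P\kappa_h/\epsilon^2.$$
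By (8),
$$T_2(h)\le\frac{BU\sqrt{8P\kappa_h}}\epsilon\le\frac\theta4P\kappa_h+\frac{8B^2U^2}{\theta\epsilon^2}.$$
The last term has mean at most $C_dB^2\theta M/N$. Adding (7) completes the proof. ∎

### A.6 Proof of Theorem 4.6

We treat both parts together, taking $\Lambda=1$ in (b). Let $n\ge1$ be an integer to be chosen, and put $M=n^d$ and $b=\tanh(\Lambda/2)$. All functions of $x$ are $\mathbb Z^d$-periodic, so we may work on the torus. For $j\in(\mathbb Z/n\mathbb Z)^d$, let $S_j=(j+[-\frac14,\frac14]^d)/n$. These cubes are disjoint.

**The cost.** Let $T:\mathbb R\to\mathbb R$ equal $i$ on $[i-\frac14,i+\frac14]$ for each integer $i$, and interpolate linearly in between. Apply it coordinatewise. Define a partition of unity $(a_j)$ by
$$a_j(x)\propto\sum_{i\in\mathbb Z^d,\ i\equiv j\ (\mathrm{mod}\ n)}e^{-\Lambda\|T(nx)-i\|_1}.$$
The $a_j$ are translates of one another, and each is constant on every cube $S_i$. The value $a$ of $a_j$ on $S_j$ satisfies $b^d\le a\le1$, because $\sum_{i\in\mathbb Z}e^{-\Lambda|i|}=1/b$.

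Fix an odd Lipschitz function $\beta:\mathbb R^d\to[-1,1]$, supported in $[-\frac14,\frac14]^d$, such that $V=\{|\beta|=1\}$ has positive volume. Put $V_j=(j+V)/n$. Let $b_j(x)=\tanh(\Lambda\beta(nx-j)/2)$ on $S_j$, and $b_j=0$ elsewhere.

Let $\mathcal Y$ consist of $2M$ disjoint closed unit intervals $I_{j,s}$, with $s=\pm1$. Define the normalized costs by
$$c_1(x,y)=c_2(x,y)=-\log\frac{a_j(x)(1+sb_j(x))}2,\qquad y\in I_{j,s}.$$
Both $\log a_j$ and $\log(1\pm b_j)$ are $C_d\Lambda n$-Lipschitz. For a small enough $\epsilon_d$, the choice $n=\lfloor\epsilon_d/(\Lambda\epsilon)\rfloor\ge1$ makes the normalized costs $1/\epsilon$-Lipschitz, as required. It also gives $M\ge C_d^{-1}(\Lambda\epsilon)^{-d}$.

**The marginals.** Let $P_0$ be uniform on $\bigcup_jV_j$ in case (a), and uniform on $[0,1]^d$ in case (b). In both cases,
$$P_0a_j=\frac1M,\qquad P_0b_j=0,\qquad\frac1{C_dM}\le P_0(V_j)\le P_0(S_j)\le\frac1M.$$
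Put $q=MP_0(b_j^2)$ and $\gamma=1/(aq)$. Then
$$1\le\gamma\le C_d,\qquad0\le\gamma-a\le C_de^{-\Lambda}.\tag{10}$$
In case (a) this holds because $q=b^2$, so that $\gamma-a\le b^{-d-2}-b^d\le C_d(1-b)$. In case (b) it holds because $\Lambda=1$ and $q$ depends only on $d$.

For $\omega\in\{\pm1\}^M$ and $t>0$, let $G_\omega=\sum_j\omega_jb_j$ and define
$$\frac{dP^\omega}{dP_0}=\frac{(1+taG_\omega)(1-t\gamma G_\omega)}{1-t^2}=\frac{1-t(\gamma-a)G_\omega-t^2a\gamma G_\omega^2}{1-t^2}.\tag{11}$$
For $t\le1/C_d$ this density lies in $[\frac12,2]$.

**The exact solution.** Let $f^\omega=s\omega_j\operatorname{artanh}t$ on $I_{j,s}$, so that $e^{f^\omega}\propto1+ts\omega_j$. Since $a_jb_j=ab_j$,
$$\mu_x^{f^\omega}(I_{j,s})=\frac{a_j(x)(1+sb_j(x))(1+ts\omega_j)}{2(1+taG_\omega(x))}.\tag{12}$$
Because $a_j$ is constant on every $S_i$, we have $P_0(a_jb_j)=P_0(a_jG_\omega)=0$ and $P_0(a_jb_jG_\omega)=aq\omega_j/M$. Hence
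$$\int\mu_x^{f^\omega}(I_{j,s})\,dP^\omega(x)=\frac{(1+ts\omega_j)(1-ts\omega_j)}{2M(1-t^2)}=\frac1{2M}.$$
Summing over $j$ and $s$ shows that $P^\omega$ is a probability measure. The second marginal is uniform on $\mathcal Y$ for every $\omega$.

Take $(P_1,P_2)=(P^\omega,P^{-\omega})$. The pair $(f^\omega,f^{-\omega})$ is congruent. By Lemma A.1 it is optimal, and $\pi_1^*(\cdot|x)=\mu_x^{f^\omega}$.

**Testing.** We follow Assouad's method [22]. Let $\omega$ and $\omega'$ differ only at $j$. Since $G_\omega^2$ does not depend on $\omega$, (10) and (11) show that the two densities differ only on $S_j$, and by at most $C_dte^{-\Lambda}$. The KL divergence between the laws of the data is therefore at most $C_dNt^2e^{-2\Lambda}/M$. Choose
$$t^2=C_d^{-1}\min\{1,\ Me^{2\Lambda}/N\},$$
with $C_d$ large enough that these laws are within total variation distance $\frac12$.

For $x\in V_j$ let $I(x)=I_{j,s}$ with $s=-\operatorname{sign}b_j(x)$. For any estimator define
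$$L_j(\omega)=\int_{V_j}\Big(\sqrt{\mu_x^{f^\omega}(I(x))}-\sqrt{\hat\pi_1(I(x)|x)}\Big)^2dP_0(x).$$
KL dominates the squared Hellinger distance, $\lambda_1=\frac12$, and $P^\omega\ge P_0/2$. So the loss is at least $\frac14\sum_jL_j(\omega)$.

By (12), the probabilities of $I(x)$ under $\omega$ and $\omega'$ are the two numbers
$$\frac{a(1-b)}2\cdot\frac{1\pm t}{1\mp tab}.$$
Their square roots differ by at least $t\sqrt{a(1-b)/2}$, and $1-b\ge e^{-\Lambda}$. Thus, for every realization of the data,
$$L_j(\omega)+L_j(\omega')\ge C_d^{-1}t^2e^{-\Lambda}/M.$$
By the total variation bound, $\mathbb E_\omega L_j(\omega)+\mathbb E_{\omega'}L_j(\omega')$ is at least half of this quantity. Averaging over $\omega$ and summing over $j$ shows that the maximal risk is at least
$$C_d^{-1}t^2e^{-\Lambda}\ge C_d^{-1}\min\Big\{e^{-\Lambda},\ \frac{e^\Lambda(\Lambda\epsilon)^{-d}}N\Big\}.$$
This is (a). With $\Lambda=1$ and $P_0$ uniform on the cube, it is (b). ∎
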